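# Dimension-Free Convergence of a Squared Smoothing Newton Method on Random Second-Order-Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the iterations of the squared smoothing Newton method, with Armijo line search, on random second-order-cone programs in $N$ variables. The constraint matrix is Gaussian with a fixed aspect ratio, the cones have a fixed dimension $n\ge3$, and the remaining data come from independent random interior points. With the Euclidean merit function and fixed parameters, the method needs $\Omega(\sqrt N)$ iterations. With a root-mean-square merit function and a small regularization, it reaches any fixed tolerance in a number of iterations independent of $N$, from any blockwise bounded guess chosen independently of the matrix. If also the smoothing parameter is reduced with an order in $(1,1.2]$ and the model is balanced, then $O(\log\log(1/\mathtt{tol}))$ iterations suffice for all tolerances at once. Every model becomes balanced when its cost is multiplied by a suitable constant. All statements hold with probability tending to one.

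**Keywords:** second order cone, smoothing Newton method, line search, average-case complexity, superlinear convergence

## 1 Introduction

Chen, Sun and Sun [4] proved that the squared smoothing function of the second order cone (SOC) is strongly semismooth, and they tested the resulting Newton method on dense random programs with $N$ variables and $m=N/2$ equations. As $N$ grew from 100 to 800, their average iteration counts stayed between 7.5 and 10.5 for every kind of starting point. A local convergence theorem cannot account for this. It does not say how long the line search phase lasts, and its neighborhood and constants depend on the instance.

The complexity bounds we know of for Newton-type methods on conic programs grow with the dimension. Dai, Diao, Liu and Zhang [5] obtain $O(\sqrt N\log(1/\mathtt{tol}))$ in the worst case for a path-following smoothing method. For Gaussian data, interior-point bounds of order $\sqrt N\log N$ are due to Ye [18] for Todd's linear programs [15], and to Amelunxen and Bürgisser [1] for conic feasibility. The much smaller anticipated bounds of Mizuno, Todd and Ye [11] are heuristic, because they treat the constraint subspace as freshly random at every step.

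We analyze the line search method itself, with no warm start and no path-following neighborhood, on a Gaussian version of the test problems of [4]. The model is specified in Section 2. The parameters of the method are fixed, and the starting point satisfies the linear equations. The following statements hold with probability tending to one.

1. With the merit function $\varepsilon^2+\|\Phi\|^2$ of [4], the method needs $\Omega(\sqrt N)$ iterations from every such starting point (Theorem 6.1).
2. Replace the merit function by $\varepsilon^2+\|\Phi\|^2/N$ and add a regularization of size $\theta\varepsilon^2$, $\theta>0$. Start from the projection of a blockwise bounded guess that is independent of the constraint matrix. Then every fixed tolerance is reached in a number of iterations independent of $N$ (Theorem 5.2(a)).
3. Suppose in addition that $\varepsilon$ is reduced with order $1+t$, $0<t\le 0.2$, and that the model is balanced (Definition 3.4). Then after a bounded number of iterations all steps are full, and convergence is Q-superlinear uniformly in $N$. The total count is $O(\log\log(1/\mathtt{tol}))$ (Theorem 5.2(b)).

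The model is balanced when $N=2m$ and the two interior points have the same law. In every other case one positive multiple of the cost vector makes it balanced. Without regularization, statements 2 and 3 hold for those runs whose iterates stay bounded in root mean square. Statement 2 concerns the robustness of this method, since splitting methods also reach a fixed root-mean-square tolerance in boundedly many steps. Statement 3 is the complexity bound.

Several ingredients come from elsewhere. The algorithm is that of Qi, Sun and Zhou [13]. Subquadratic updates of $\varepsilon$ appear in [8, 9], and Tikhonov terms in [9]. Descriptions of the solution of a random convex program by a Gaussian vector and a few scalars are familiar from [3, 14], and integral geometry was applied to random conic programs in [1, 2]. In function spaces, dimension-independent semismooth Newton theory rests on a smoothing property of the operator [7, 16]. Here we derive such a property from the randomness of the constraints. We then show that the smoothing parameter forces the Armijo rule to accept full steps.

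Section 2 contains preliminary results. Section 3 establishes the regularity of the random solution, and Section 4 turns it into estimates for one Newton step. The upper and lower bounds are proved in Sections 5 and 6, respectively.

## 2 Preliminary results

Fix $n\ge3$ and let $\mathcal K^n=\{(u^0,\bar u)\in\mathcal R\times\mathcal R^{n-1}\mid u^0\ge\|\bar u\|\}$. We use the Jordan product $\circ$, the identity $e=(1,0)$, the eigenvalues $\lambda_{1,2}(u)=u^0\mp\|\bar u\|$, and the SOC functions $u_+,u_-,|u|,\sqrt u$ as in [4, 6]. The operator $\mathcal L_uv=u\circ v$ has eigenvalues $\lambda_1,\lambda_2$ and $(\lambda_1+\lambda_2)/2$. Put $d(u)=\min\{|\lambda_1(u)|,|\lambda_2(u)|\}$.

Let $N=np$ and $\mathcal K=(\mathcal K^n)^p$. A vector $v\in\mathcal R^N$ has blocks $v_i\in\mathcal R^n$, and all Jordan operations act blockwise. For $J\subseteq\{1,\dots,p\}$, $v_J$ is the restriction of $v$ to the blocks in $J$. We write $\|\cdot\|$ for the Euclidean and operator norms, and
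$$\|v\|_N=\|v\|/\sqrt N .$$

The squared smoothing function is $f(z,\varepsilon)=\sqrt{z^2+4\varepsilon^2e}$. On a block it is smooth wherever $\varepsilon\ne0$ or $d(z)>0$. There $V=f_z$ and $f_\varepsilon$ satisfy
$$\mathcal L_fV=\mathcal L_z,\qquad \mathcal L_ff_\varepsilon=4\varepsilon e; \tag{2.1}$$
see [4, Section 4]. With $g_j=(\lambda_j(z)^2+4\varepsilon^2)^{1/2}$, the matrix $V$ is symmetric with eigenvalues
$$\lambda_1/g_1,\qquad\lambda_2/g_2,\qquad(\lambda_1+\lambda_2)/(g_1+g_2)\quad(n-2\text{ times}). \tag{2.2}$$
Thus $\|V\|\le1$, with strict inequality if $\varepsilon>0$. Also $\|f_\varepsilon\|\le2$ on each block.

**Proposition 2.1** *If $w,\hat w\in\mathcal R^n\times\mathcal R$ are two such points, then*
$$\|f'(w)-f'(\hat w)\|\le C\min\{1,\ \|w-\hat w\|/\lambda_1(f(\hat w))\}.$$

**Proof.** Subtracting (2.1) at the two points gives $\mathcal L_{\hat f}(V-\hat V)=\mathcal L_{z-\hat z}-\mathcal L_{f-\hat f}V$ and $\mathcal L_{\hat f}(f_\varepsilon-\hat f_\varepsilon)=4(\varepsilon-\hat\varepsilon)e-\mathcal L_{f-\hat f}f_\varepsilon$. Now $f'$ is bounded, $f$ is Lipschitz, and $\|\mathcal L_{\hat f}^{-1}\|=1/\lambda_1(\hat f)$. $\square$

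**The random model.** Fix $\mu\in(0,1)$ and two probability laws $\nu_1,\nu_2$ on $\mathcal R^n$ with bounded densities and compact supports in $\operatorname{int}\mathcal K^n$. Let $m=\lfloor\mu N\rfloor$ and $m'=N-m$. Let $A\in\mathcal R^{m\times N}$ have standard Gaussian entries, and let $\hat x_i\sim\nu_1$ and $c_i\sim\nu_2$, all independent. The problem is
$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b:=A\hat x,\quad x\in\mathcal K. \tag{2.3}$$

"With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$, and $p$ is always taken large. The letters $C$ and $c_0$ denote positive constants that may change from line to line. They may depend on $n,\mu,\nu_1,\nu_2$ and on the parameters of the method, but never on $p$.

The space $L=\ker A$ is a Haar (uniformly distributed) subspace of dimension $m'$. Pairs $(x,s)$ with $Ax=b$ and $s=c-A^Ty$ form the affine set
$$\mathcal F=(\hat x+L)\times(c+L^\perp).$$
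It is parametrized by $z=x-s\in\mathcal R^N$, with
$$x+s=Rz+q,\qquad R=P_L-P_{L^\perp},\qquad q=\hat x+c-R(\hat x-c).$$
For a fixed $\theta\ge0$ define
$$\Phi(z,\varepsilon)=(1+\theta\varepsilon^2)(Rz+q)-f(z,\varepsilon). \tag{2.4}$$
The KKT system of (2.3) is $\Phi(z,0)=0$. For $\theta=0$, (2.4) is the smoothed system (6.3) of [4] restricted to $\mathcal F$. Newton steps for that system preserve $\mathcal F$.

We often use the following computation. Let $T=(I+V)/2$ and $(R-V)h=v$. Then
$$P_Lh=Th+v/2,\qquad P_{L^\perp}h=(I-T)h-v/2, \tag{2.5}$$
and the orthogonality of these two vectors gives
$$h^TT(I-T)h\le\|v\|\|h\|+\|v\|^2. \tag{2.6}$$

We need three standard facts.

**(F1)** (Kashin's theorem [12, Chapter 6].) With probability at least $1-e^{-c_0N}$, every $y\in L\cup L^\perp$ satisfies $\sum_i\|y_i\|\ge c_0\sqrt N\|y\|$. By the Cauchy–Schwarz inequality, it then also satisfies $\|y_{J^c}\|\ge c_0\|y\|$ whenever $|J|\le c_0p$.

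**(F2)** ([17, Chapter 5].) A 1-Lipschitz function of a uniform point of the unit sphere of $\mathcal R^N$, or of $SO(N)$ with the Frobenius metric, deviates from its mean by $u$ with probability at most $2e^{-c_0Nu^2}$.

**(F3)** Fix $\alpha>0$. Let $F$ be a fixed subspace of $\mathcal R^N$ and $F'$ a Haar subspace with $\dim F'\ge\dim F+\alpha N$. With probability at least $1-e^{-c_0N}$, we have $\|P_{F'}y\|\ge c_0\|y\|$ for all $y\in F$, where $c_0=c_0(\alpha)$. This follows from the bounds on the extreme singular values of a Gaussian matrix [17, Section 7.3].

**Proposition 2.2** *On the event in (F1) the following hold.*

(a) *Fix $\bar\varepsilon>0$. If $\theta=0$, $0\le\varepsilon\le\bar\varepsilon$ and $\|\Phi(z,\varepsilon)\|\le1$, then $\|z\|_N\le C$ and $\sum_i(\|z_i\|+\varepsilon)\ge c_0N$.*

(b) *If $\|z\|_N\le\Gamma$ and $\varepsilon\ge1/\Gamma$, then $\|(R-V)^{-1}\|\le C(\Gamma)$.*

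**Proof.** (a) Put $X=(f+z)/2$, $S=(f-z)/2$ and $\phi=\Phi/2$. Then $X,S\in\mathcal K$, $X^TS=p\varepsilon^2$, $X+\phi-\hat x\in L$ and $S+\phi-c\in L^\perp$. Hence
$$c^TX+\hat x^TS=p\varepsilon^2+\phi^T(X+S)+(\hat x-\phi)^T(c-\phi).$$
The left side lies between two constant multiples of $\sum_i(\|X_i\|+\|S_i\|)$. By (F1) this sum is at least $c_0\sqrt N(\|X\|+\|S\|)-CN$. Therefore $\|X\|+\|S\|\le C\sqrt N$. The right side is then at least $\hat x^Tc-C\sqrt N\ge c_0N$, which gives the second bound.

(b) For a large constant $\Lambda=\Lambda(\Gamma)$, the set $J=\{i\mid\|z_i\|>\Lambda\}$ is small enough for (F1). Outside $J$, (2.2) gives $T(I-T)\succeq c_0I$. By (2.5) and (2.6), the restrictions of $P_Lh$ and $P_{L^\perp}h$ to $J^c$ have squared norm at most $C(\|v\|\|h\|+\|v\|^2)$. By (F1) the same bound holds for $\|h\|^2$, so $\|h\|\le C\|v\|$. $\square$

## 3 Regularity properties of the random solution

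The Jacobian at the solution depends on $L$. The next lemma shows that this dependence costs only a polynomial factor in probability.

**Lemma 3.1** *Let $E$ be a Euclidean space of dimension $N=m+m'$, where $m,m'\ge\max\{2,\mu_0N\}$ and $\mu_0>0$. Let $\mathcal G\subset E\times E$ be a smooth $N$-dimensional manifold. Assume that $(\xi-\xi')^T(\eta-\eta')<0$ for any two distinct points of $\mathcal G$, and that each tangent space has the form $\{(y,-Qy)\mid y\in E\}$ with $Q$ symmetric positive definite.*

*Let $L$ be a Haar subspace of dimension $m'$. Let $\Omega$ be the event that $\mathcal G\cap(L\times L^\perp)$ contains a point $(\xi,\eta)$, necessarily unique, with $\xi\ne0$ and $\eta\ne0$. On $\Omega$ put*
$$a_1=\frac{\|\xi\|}{\sqrt m},\quad a_2=\frac{\|\eta\|}{\sqrt{m'}},\quad\kappa=\frac{a_1}{a_2},\quad\zeta=\frac\xi{a_1}-\frac\eta{a_2},\quad E_0=\{\xi,\eta\}^\perp,\quad L_0=L\cap E_0 .$$
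*Then, with all events intersected with $\Omega$ and with $C=C(\mu_0)$:*

(a) *The law of $\zeta$ is at most $C\sqrt N$ times the uniform law on the sphere of radius $\sqrt N$.*

(b) $\Pr(|\operatorname{Tr}(I+\kappa Q)^{-1}-m|\ge u+5)\le C\sqrt N\,e^{-2u^2/N}$ *for $u\ge0$.*

(c) *Suppose a measurable set of triples $(\xi,\eta,L_0)$ has measure at most $\varrho$ for each fixed $(\xi,\eta)$ when $L_0$ is a Haar subspace of $E_0$. Then its probability is at most $CN^{3/2}\sqrt\varrho$.*

**Proof.** Let $\mathcal S$ be the set of points of $\mathcal G$ with $\xi\ne0$, $\eta\ne0$ and $\xi^T\eta=0$. It is a hypersurface, because the derivative of $\xi^T\eta$ along $(\xi,-Q\xi)$ is negative. On $\mathcal S$ put $\tilde\xi=\xi/a_1$ and $\tilde\eta=\eta/a_2$. These vectors have constant norms.

*Step 1: $\zeta$ is a coordinate on $\mathcal S$.* If two points have the same $\zeta$, then $\tilde\xi'-\tilde\xi=\tilde\eta'-\tilde\eta=:y$ and $\tilde\xi^T\tilde\eta'=\tilde\eta^T\tilde\xi'=-\|y\|^2/2$. Hence $(\xi-\xi')^T(\eta-\eta')\ge0$, and the points coincide.

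If $d\zeta=0$ along a tangent vector, then $d\tilde\xi=d\tilde\eta=:y$ lies in $E_0$, and $d\xi^Td\eta=a_1a_2\|y\|^2\ge0$. So the tangent vector is zero. Thus $\zeta$ maps $\mathcal S$ diffeomorphically onto an open subset of the sphere.

*Step 2: the derivative.* If $\zeta$ moves in the direction $y$, then $d\tilde\xi-d\tilde\eta=y$, and so
$$\tilde\eta^Td\tilde\xi=\tilde\eta^Ty. \tag{3.1}$$
For $y\in E_0$ it follows that $By:=d\tilde\xi$ and $d\tilde\eta=By-y$ lie in $E_0$. For $y,y'\in E_0$,
$$a_1a_2(By)^T(I-B)y'=-d\xi^Td\eta'=d\xi^TQ\,d\xi'.$$
So $B^T(I-B)$ is symmetric and positive semidefinite. Hence $B$ is symmetric, with eigenvalues $\beta_j\in[0,1]$.

Let $T_\kappa=(I+\kappa Q)^{-1}$. If $y$ and $T_\kappa y$ both lie in $E_0$, then $(a_1T_\kappa y,\,a_2(T_\kappa y-y))$ is tangent to $\mathcal S$ and has $d\zeta=y$. Thus $B=T_\kappa$ on a subspace of dimension at least $N-4$, and
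$$|\operatorname{Tr}B-\operatorname{Tr}T_\kappa|\le4. \tag{3.2}$$

*Step 3: change of variables.* Put $M_0=L^\perp\cap E_0$, $\rho_1=\sqrt{m/N}$ and $\rho_2=\sqrt{m'/N}$. The map $(\zeta/\sqrt N,L_0)\mapsto L=\mathcal R\xi\oplus L_0$ is a bijection onto $\Omega$. The tangent space $\operatorname{Hom}(L,L^\perp)$ of the Grassmannian splits orthogonally as
$$\operatorname{Hom}(\mathcal R\xi,\mathcal R\eta)\oplus\operatorname{Hom}(\mathcal R\xi,M_0)\oplus\operatorname{Hom}(L_0,\mathcal R\eta)\oplus\operatorname{Hom}(L_0,M_0).$$
Moving $L_0$ alone gives an isometry onto the last summand. Moving $\zeta/\sqrt N$ by $y\in E_0$ gives the first three components $0$, $P_{M_0}By/\rho_1$ and $P_{L_0}(I-B)y/\rho_2$. The remaining unit direction $\rho_2\xi/\|\xi\|+\rho_1\eta/\|\eta\|$ gives first component 1, by (3.1). The Jacobian is therefore
$$\rho_1^{1-m}\rho_2^{1-m'}D,\qquad D=|\det(P_{M_0}B+P_{L_0}(I-B))|.$$

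Let $\omega_j=2\pi^{j/2}/\Gamma(j/2)$. The Grassmannian has volume $\prod_{j\le N}\omega_j\big/\big(\prod_{j\le m}\omega_j\prod_{j\le m'}\omega_j\big)$. By the area formula and Stirling's formula, the density of $(\zeta,L_0)$ relative to a uniform $\zeta$ and a Haar $L_0$ is
$$\frac{\omega_m\omega_{m'}}{\omega_{N-1}}\rho_1^{1-m}\rho_2^{1-m'}D\ \le\ C\sqrt N\binom{N-2}{m-1}D. \tag{3.3}$$

*Step 4: the determinant.* Work in an eigenbasis of $B$, and let the columns of $U$ be an orthonormal basis of $M_0$. Expand $D$ multilinearly in its columns. Complementary minors of an orthogonal matrix agree up to sign, so
$$D\le\sum_{|I|=m-1}\det(U_I)^2\prod_{j\in I}\beta_j\prod_{j\notin I}(1-\beta_j),$$
where $U_I$ consists of the rows in $I$. For Haar $M_0$, the Cauchy–Binet formula gives $\mathbb E\det(U_I)^2=\binom{N-2}{m-1}^{-1}$. So the density of $\zeta$ is at most $C\sqrt N$ times the probability that independent Bernoulli variables with means $\beta_j$ sum to $m-1$. This proves (a). With (3.2) and Hoeffding's inequality it also proves (b).

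Finally, write $U=G(G^TG)^{-1/2}$ with $G$ Gaussian. Then $\det(G_I)^2=\det(U_I)^2\det(G^TG)$, and the two factors are independent. Since $\det(G_I)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_{m-1}$ variables,
$$\frac{\mathbb E\det(U_I)^4}{(\mathbb E\det(U_I)^2)^2}\le\prod_{j=1}^{m-1}\frac{j+2}j\le m^2.$$
For each $\zeta$, the density (3.3) thus has $L^2$ norm at most $CN^{3/2}$ as a function of $L_0$. The Cauchy–Schwarz inequality gives (c). $\square$

We return to (2.3). Since $(\hat x,c)$ is strictly feasible, the equation $Rz+q=f(z,\varepsilon)$ has a unique solution for each $\varepsilon>0$. This central path is semialgebraic and stays bounded as $\varepsilon\downarrow0$, so it converges to a solution $z^*$. Put $x^*=z^*_+$ and $s^*=z^*_-$.

Each block $z_i^*$ has a density bounded by $C$. To see this, fix $A$, the other blocks and $\hat x_i+c_i$, and vary $y=(\hat x_i-c_i)/2$. Differences of solutions satisfy $(\Delta x-\Delta y)^T(\Delta s+\Delta y)=0$ and $\Delta x^T\Delta s\le0$. Hence $\|\Delta z_i^*\|\ge\|\Delta y\|$, and taking preimages does not increase volume. The joint density of $(\hat x_i+c_i,y)$ is bounded and has bounded support, which proves the claim.

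In particular, $V^*=f_z(z^*,0)$ exists almost surely. Choose a deterministic $\varepsilon_p>0$ so small that w.h.p. the central point $(x,s)$ for $\varepsilon_p$ and its matrix $V$ satisfy
$$\|x-x^*\|+\|s-s^*\|+\|V-V^*\|\le1/N. \tag{3.4}$$
Conditionally on $(\hat x,c)$, we apply Lemma 3.1 to
$$\mathcal G=\{(x-\hat x,\ s-c)\mid x,s\in\operatorname{int}\mathcal K,\ x\circ s=\varepsilon_p^2e\}.$$
This manifold is parametrized by $x,s=(f(z,\varepsilon_p)\pm z)/2$. Its hypotheses hold with $Q=T^{-1}-I$, because $\|V\|<1$. The event $\Omega$ has probability one, since a fixed nonzero vector almost surely lies in neither $L$ nor $L^\perp$. For the rest of this section, $\xi=x-\hat x$, $\eta=s-c$, $a=(a_1,a_2)$, $\zeta$ and $T$ refer to this central point.

Let $\hat X\sim\nu_1$, $\hat C\sim\nu_2$ and a standard Gaussian $G\in\mathcal R^n$ be independent.

**Lemma 3.2** *The following hold w.h.p.*

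(a) *$\max_i\|\zeta_i\|\le\log N$, and $\|\zeta_J\|_N\le C(|J|/p)^{4/9}$ for all $J$.*

(b) *$a\in[1/C,C]^2$. With $w=\hat x/a_1-c/a_2+\zeta$, we have $\|x^*-a_1w_+\|+\|s^*-a_2w_-\|\le C/N$.*

(c) *Let $\Psi(a,\hat x_i,c_i,g)$ be a given function, possibly depending on $p$. Suppose $|\Psi|\le1+\|g\|^2$ and that its local Lipschitz constant in $(a,g)$ is at most $1+\|g\|$. Then*
$$\Big|\frac1p\sum_i\Psi(a,\hat x_i,c_i,\zeta_i)-\mathbb E_{\hat X,\hat C,G}\Psi(a,\hat X,\hat C,G)\Big|\le N^{-4/9}.$$

**Proof.** By Lemma 3.1(a), we may discard any event that has probability $o(N^{-1/2})$ when $\zeta$ is uniform and independent of $(\hat x,c)$.

(a) The first bound follows from (F2). For $|J|=\alpha p$, (F2) gives $\|\zeta_J\|_N\le2\alpha^{4/9}$ except with probability $2\exp(-c_0\alpha^{8/9}N)$. There are at most $\exp(\alpha p\log(e/\alpha))$ such sets. Summing over $1/p\le\alpha\le\alpha_0$, for a small constant $\alpha_0$, gives at most $\exp(-c_0N^{1/9})$. For $\alpha>\alpha_0$ the bound is trivial.

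(b) Proposition 2.2(a) gives $a_1,a_2\le C$. Let $J_1$ and $J_2$ be the sets of blocks where $x_i^*$ and $s_i^*$, respectively, are not interior. They cover all blocks, and $\|\xi\|^2\ge c_0|J_1|$ and $\|\eta\|^2\ge c_0|J_2|$. Suppose $|J_2|\ge p/2$; the other case is symmetric. The vector $s^*$ vanishes outside $J_1$, and w.h.p. $|c^T\zeta|\le N^{2/3}$. Therefore
$$c_0N\le\sqrt{m'}\|\eta\|=-\eta^T\zeta\le2N^{2/3}+C\sqrt N\|\zeta_{J_1}\|.$$
By (a), $|J_1|\ge c_0p$. So $a_1,a_2\ge c_0$. The last assertion follows from $w=x/a_1-s/a_2$ and (3.4).

(c) A uniform $\zeta$ can be written as $\sqrt Ng/\|g\|$ with $g$ Gaussian. Then $\|\zeta-g\|\le\log N$ except with probability $2e^{-c_0\log^2N}$. Replacing $\zeta$ by $g$ changes the average by at most $C\log N/\sqrt N$. Now apply Bernstein's inequality at the points of a $1/N$-net of $[1/C,C]^2$. $\square$

For $a\in(0,\infty)^2$ define
$$W_a=\hat X/a_1-\hat C/a_2+G,\qquad\Xi_a=(W_a)_+-\hat X/a_1,\qquad\Upsilon_a=(W_a)_--\hat C/a_2 .$$

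**Proposition 3.3** *The equations*
$$\mathbb E\,\Xi_a^T\Upsilon_a=0,\qquad\mathbb E\|\Xi_a\|^2=\mu n \tag{3.5}$$
*have exactly one solution $\bar a$. The random pair $a$ satisfies $\|a-\bar a\|\le CN^{-4/9}$ w.h.p.*

**Proof.** Let $a,a'$ lie in a compact subset of $(0,\infty)^2$. Let $(e_0,e_1)$ and $(e_0',e_1')$ be their residuals in (3.5). Since $\Xi-\Upsilon=G$, we may put $Y=\Xi_{a'}-\Xi_a=\Upsilon_{a'}-\Upsilon_a$. Then
$$\mathbb E\,\Xi_a^T\Upsilon_{a'}=e_0+\tfrac12(e_1'-e_1-\mathbb E\|Y\|^2),$$
and the same holds with $a$ and $a'$ exchanged. The pair $(a_1(W_a)_+,a_2(W_a)_-)$ is complementary, as is the one for $a'$. Hence $(a_1\Xi_a-a_1'\Xi_{a'})^T(a_2\Upsilon_a-a_2'\Upsilon_{a'})\le0$. Taking expectations,
$$\tfrac12(a_1a_2'+a_1'a_2)\mathbb E\|Y\|^2\le(a_2'-a_2)(a_1e_0-a_1'e_0')+\tfrac12(a_1a_2'-a_1'a_2)(e_1'-e_1).$$

With probability at least $c_0$, both $W_a$ and $W_{a'}$ lie in $-\mathcal K^n$, and then $Y=(1/a_1-1/a_1')\hat X$. With probability at least $c_0$ both lie in $\mathcal K^n$, and then $Y=(1/a_2-1/a_2')\hat C$. So $\mathbb E\|Y\|^2\ge c_0\|a-a'\|^2$, and
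$$\|a-a'\|\le C(|e_0|+|e_1|+|e_0'|+|e_1'|). \tag{3.6}$$
This proves uniqueness.

We have $\xi^T\eta=0$ and $\|\xi/a_1\|^2=m$. By Lemma 3.2, w.h.p. the random pair lies in a fixed compact set and has residuals $O(N^{-4/9})$. Compactness gives an exact solution, and (3.6) gives the estimate. $\square$

**Definition 3.4** *The model is called balanced if $\bar a_1=\bar a_2$.*

Multiplying $c$ by $\kappa>0$ replaces $\bar a_2$ by $\kappa\bar a_2$. So exactly one such multiple is balanced, and it has the same minimizers. If $\mu=1/2$ and $\nu_1=\nu_2$, then $(\bar a_2,\bar a_1)$ also solves (3.5), so the model is already balanced.

**Theorem 3.5** *If the model is balanced, then w.h.p. the following hold for all $J$.*

(a) *$\|z_J^*\|_N\le C(|J|/p)^{4/9}$ and $\frac1p\sum_id(z_i^*)^{-2/3}\le C$.*

(b) *$M=(R-V^*)^{-1}$ exists, and $\|M\|\le C$.*

(c) *The principal submatrices of $M$ satisfy $\|M_{JJ}\|\le C(|J|/p)^{4/9}$.*

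**Proof.** (a) Lemma 3.2(b) gives $\|z_i^*\|\le C(1+\|\zeta_i\|)$. This proves the first bound and shows that $\|z_i^*\|\le C\log N$.

By the density bound, the blocks with $d(z_i^*)\le N^{-1/9}$ and $\|z_i^*\|\le C\log N$ contribute at most $C(\log N)^{n-1}N^{-1/27}$ to the average in expectation. So they contribute at most 1 w.h.p. For the others, $d(z_i^*)\ge c_0\max\{d(w_i),N^{-1/9}\}$. The function $\max\{d(W_a),N^{-1/9}\}^{-2/3}$ and its Lipschitz constant are $O(N^{5/27})$. Its mean is bounded, since $\lambda_1(W_a)$ and $\lambda_2(W_a)$ have bounded densities. Apply Lemma 3.2(c) to a multiple of this function.

For (b) and (c) we first record four properties that hold w.h.p.

- (P1) $|\operatorname{Tr}T-m|\le CN^{5/9}$.
- (P2) At least $c_1N$ eigenvalues of $T$ lie in $[1/4,3/4]$, for a constant $c_1>0$.
- (P3) $\|\xi_J\|/\|\xi\|+\|\eta_J\|/\|\eta\|\le C(|J|/p)^{4/9}$ for all $J$.
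- (P4) The part of $\xi$ on the blocks with $\|T_i\|\le1/N$ has norm at least $c_0\|\xi\|$. The same holds for $\eta$ and the blocks with $\|I-T_i\|\le1/N$.

(P1) follows from Lemma 3.1(b), because $\kappa=1+O(N^{-4/9})$. (P3) follows from (a) and Lemma 3.2(b). Lemma 3.2(c), applied to a bump function, shows that each fixed ball of $\mathcal R^n$ contains at least $c_0p$ of the blocks $z_i^*$. A small ball around $(0,\bar u)$ with $\bar u\ne0$ gives (P2), by (2.2). This is where $n\ge3$ is used. A ball inside $-\operatorname{int}\mathcal K^n$, where $V_i^*=-I$ and $x_i^*=0$, gives the first half of (P4). A ball inside $\operatorname{int}\mathcal K^n$ gives the second.

Given $(\hat x,c)$, these properties depend only on $(\xi,\eta)$. Fix such a pair. By Lemma 3.1(c), we may treat $L_0$ as a Haar subspace of $E_0$, provided our failure probability is at most $\exp(-c_0N^{1/9})$. By (3.4), it suffices to prove (b) and (c) with $V$ in place of $V^*$.

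(b) Let $E_1$ be the spectral subspace of $T$ for the eigenvalues in $[1-c_1/8,1]$. By (P1) and (P2), $\dim E_1\le m-c_1N/10$. Apply (F3) to $P_{E_0}E_1$ and $M_0=L^\perp\cap E_0$. For $y\in E_1$ we get
$$\|P_{L^\perp}y\|^2=(\eta^Ty)^2/\|\eta\|^2+\|P_{M_0}P_{E_0}y\|^2\ge c_0\operatorname{dist}(y,\mathcal R\xi)^2\ge c_0\|y\|^2,$$
where the last step uses (P4). So the smallest angle between $L$ and $E_1$ is bounded below. If $(R-V)h=v$, then (2.5) and (2.6) give
$$\|P_Lh\|^2\le C\operatorname{dist}(P_Lh,E_1)^2\le C\big(h^TT(I-T)h+\|v\|^2\big)\le C(\|v\|\|h\|+\|v\|^2).$$
The same argument with $I-T$, $L^\perp$ and $\eta$ bounds $\|P_{L^\perp}h\|^2$. Hence $\|h\|\le C\|v\|$.

(c) Let $|J|=\alpha p\ge1$ and $\lambda=\alpha^{4/9}$. By (b), we may assume that $\alpha$ is below a small constant. Fix a unit vector $v$ supported on $J$ and let $(R-V)h=v$. Write $h'=P_Lh$ and $h''=P_{L^\perp}h$. Then
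$$h''=Qh'-T^{-1}v/2,\qquad\eta^Th'=0,\qquad\xi^Th''=0 .$$
Since $\xi^TQ\xi>0$, these equations determine the $\xi$-component of $h'$ from $y'=P_{E_0}h'$. They therefore give
$$y'':=P_{E_0}h''=Q_0y'+v_0,$$
where $v_0$ does not depend on $L_0$ and $Q_0$ is a Schur complement of the compression of $Q$ to $\eta^\perp$. In particular, $Q_0$ is symmetric positive definite.

The point $(y',-y'')$ lies in $L_0\times M_0$, so we can apply Lemma 3.1 a second time, now in $E_0$. Almost surely either $y'=y''=0$, in which case (P3) gives $\|h_J\|\le C\lambda\|h\|$, or both are nonzero. In the latter case, let $a_1',\kappa',\zeta'$ be the quantities of the lemma. Then $y'+\kappa'y''=a_1'\zeta'$, so
$$h=a_1'\zeta'+(1-\kappa')y''+P_{E_0^\perp}h,\qquad a_1'\le\|h\|/\sqrt{m-1}. \tag{3.7}$$

By Lemma 3.1(a),(b) and (F2), except with probability $C\sqrt Ne^{-c_0\lambda^2N}$,
$$\|\zeta'_J\|\le2\lambda\sqrt N,\qquad|\operatorname{Tr}(I+\kappa'Q_0)^{-1}-m|\le C\lambda N .$$
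If $y$ and $Qy$ both lie in $E_0$, then $Q_0y=Qy$. So, as in (3.2), replacing $Q_0$ by $Q$ changes this trace by at most 4. All eigenvalues of $(I+\kappa'Q)^{-1}$ decrease with $\kappa'$, and (P2) gives
$$|\operatorname{Tr}(I+\kappa'Q)^{-1}-\operatorname{Tr}T|\ge c_0N\min\{1,|\kappa'-1|\}.$$
With (P1) and $\lambda\ge N^{-4/9}$, this yields $|\kappa'-1|\le C\lambda$. Now (3.7), (P3) and (b) give $\|h_J\|\le C\lambda$.

Take a union bound over $J$ and over a $1/2$-net of unit vectors supported on $J$. For each $\alpha$ there are at most $\exp(C\alpha N\log(e/\alpha))$ choices, while $\lambda^2N=\alpha^{8/9}N$. The total failure probability is at most $\exp(-c_0N^{1/9})$. $\square$

We call an instance *regular* if it satisfies the conclusions of Theorem 3.5.

## 4 Uniform semismoothness of the smoothing function

This section is deterministic, and the instance is assumed regular. A small value of $\|z-z^*\|_N$ does not make $V-V^*$ small in norm, because a few blocks may cross the boundary of $\pm\mathcal K^n$. The linearization error is, however, concentrated on few blocks, and Theorem 3.5(c) says that $M$ spreads such errors out.

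For $0<r\le1$, an *$r$-weight* is a vector $\chi\in[0,1]^p$ with $\frac1p\sum_i\chi_i\le\sqrt r$. Write $(\chi v)_i=\chi_iv_i$, and define the norm
$$|v|_r=\max\{\|\chi v\|_N\mid\chi\text{ is an }r\text{-weight}\}.$$
It is nondecreasing in $r$, and $|v|_r\le\|v\|_N$.

**Lemma 4.1** (a) *For every $r$-weight $\chi$, $|M\chi v|_r\le Cr^{2/9}\|v\|_N$. Also $|z^*|_r\le Cr^{2/9}$.*

(b) *Let $z=z^*+h$, $\varepsilon>0$ and $\|h\|_N+\varepsilon\le C'r$. There is an $r$-weight $\chi$ such that, with $C=C(C')$,*
$$\|V_i-V_i^*\|+\|(f_\varepsilon)_i\|\le C\chi_i,\qquad\|(f(z,\varepsilon)-|z^*|-V^*h)_i\|\le C\chi_i(\|h_i\|+\varepsilon).$$
*The second bound also holds for $\varepsilon=0$.*

**Proof.** (a) If $p\sqrt r\ge1$, every $r$-weight is a convex combination of indicators of sets of size at most $2p\sqrt r$. Apply Theorem 3.5(c) to unions of two such sets, and Theorem 3.5(a) to one. If $p\sqrt r<1$, divide the weights by $p\sqrt r$ and use the case $p\sqrt r=1$.

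(b) Let $\chi_i'=\min\{1,(\|h_i\|+\varepsilon)/d(z_i^*)\}$. Proposition 2.1 gives the first bound with $\chi'$. Integration along the segment from $(z^*,0)$ gives the second, and continuity extends it to $\varepsilon=0$. Since $\min\{1,u\}\le\sqrt u$, Hölder's inequality gives
$$\frac1p\sum_i\chi_i'\le\Big(\frac1p\sum_i(\|h_i\|+\varepsilon)^2\Big)^{1/4}\Big(\frac1p\sum_id(z_i^*)^{-2/3}\Big)^{3/4}\le C\sqrt r.$$
Take $\chi=\chi'/C$ with $C\ge1$. $\square$

**Theorem 4.2** *There are constants $r_0,C$ with the following property. Let $\varepsilon>0$ and $r=(\varepsilon^2+\|\Phi(z,\varepsilon)\|_N^2)^{1/2}\le r_0$. Then $h=z-z^*$ satisfies*
$$\|h\|_N\le Cr. \tag{4.1}$$
*If $0\le\varepsilon^+\le\varepsilon$ and $\Phi(z,\varepsilon)+\Phi'(z,\varepsilon)(z^+-z,\varepsilon^+-\varepsilon)=0$, then $h^+=z^+-z^*$ satisfies*
$$\|h^+\|_N\le C(|h|_r+r^{11/9}),\qquad|h^+|_r\le Cr^{11/9}. \tag{4.2}$$

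**Proof.** First let $\rho=\|h\|_N\in(0,1]$. By Lemma 4.1(b), $h=M\Phi(z,0)+M\chi v$ for a $\rho$-weight $\chi$ and a vector with $\|v_i\|\le C\|h_i\|$. Hence
$$\|h\|\le C(\|\Phi(z,0)\|+\|\chi h\|),\qquad\|\chi h\|\le C(\|\Phi(z,0)\|+\rho^{2/9}\|h\|).$$
So $\|h\|\le C\|\Phi(z,0)\|$ whenever $\rho$ is at most a small constant $\rho_0$.

For general $h\ne0$, put $h_0=\min\{1,\rho_0/\|h\|_N\}h$. The map $F(z)=R\Phi(z,0)=z-R(|z|-q)$ is the identity minus a nonexpansive map. Thus $(z-z')^T(F(z)-F(z'))\ge\frac12\|F(z)-F(z')\|^2$, and
$$h_0^TF(z^*+h)\ge h_0^TF(z^*+h_0)\ge\tfrac12\|F(z^*+h_0)\|^2\ge c_0\|h_0\|^2 .$$
Moreover $R\Phi(z,\varepsilon)=F(z)+\theta\varepsilon^2h+v'$ with $\|v'\|_N\le C\varepsilon$. Taking the inner product with $h_0$ gives $\|h_0\|_N\le Cr$. For small $r_0$ this forces $h_0=h$, which proves (4.1).

Since $Rz^*+q=|z^*|$, the Newton equation can be written as
$$(R-V^*)h^+=[f(z,\varepsilon)-|z^*|-V^*h]+(V-V^*)(h^+-h)+(\varepsilon^+-\varepsilon)f_\varepsilon+v'',$$
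where $v''=-\theta\varepsilon^2(Rz^++q)-2\theta\varepsilon(\varepsilon^+-\varepsilon)(Rz+q)$. We have $\|v''\|_N\le Cr^2(1+\|h^+\|_N)$. By Lemma 4.1(b), the other three terms add up to $\chi v$, where $\chi$ is an $r$-weight and $\|v_i\|\le C(\|h_i^+\|+\|h_i\|+\varepsilon)$. Lemma 4.1(a) and $\|M\|\le C$ give, respectively,
$$|h^+|_r\le Cr^{2/9}(\|h^+\|_N+r),$$
$$\|h^+\|_N\le C\big(|h^+|_r+|h|_r+r^{5/4}+r^2\|h^+\|_N\big).$$
For small $r_0$, substituting the first inequality into the second gives the first bound in (4.2). In particular $\|h^+\|_N\le Cr$, and the second bound follows. $\square$

## 5 A squared smoothing Newton method

For $w=(z,\varepsilon)$ and a weight $\omega>0$, define
$$r(w)=\big(\varepsilon^2+\omega\|\Phi(w)\|^2\big)^{1/2},\qquad\beta(w)=\gamma\min\{1,r(w)^{1+t}\}.$$

**Algorithm 5.1**

**Step 0.** *Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$, $t\in(0,1]$, $\theta\ge0$ and $\bar\varepsilon>0$ with $\gamma\bar\varepsilon<1$, all independent of $N$. Given $z^0$, set $\varepsilon_0=\bar\varepsilon$ and $k=0$.*

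**Step 1.** *Let $w^k=(z^k,\varepsilon_k)$, $r_k=r(w^k)$ and $\beta_k=\beta(w^k)$.*

**Step 2.** *Find $\Delta w^k=(\Delta z^k,\Delta\varepsilon_k)$ from*
$$\varepsilon_k+\Delta\varepsilon_k=\beta_k\bar\varepsilon,\qquad\Phi(w^k)+\Phi'(w^k)\Delta w^k=0.$$

**Step 3.** *Let $\tau_k$ be the largest $\tau\in\{1,\delta,\delta^2,\dots\}$ with*
$$r(w^k+\tau\Delta w^k)^2\le[1-2\sigma(1-\gamma\bar\varepsilon)\tau]\,r_k^2. \tag{5.1}$$

**Step 4.** *Set $w^{k+1}=w^k+\tau_k\Delta w^k$, increase $k$ by one, and return to Step 1.*

The choice $\omega=1$, $t=1$, $\theta=0$ is Algorithm 5.1 of [4] started in $\mathcal F$, with the perturbation $\beta_k\bar\varepsilon$ placed in the $\varepsilon$-equation only, as in [13].

The algorithm is well defined. By induction, $0<\beta_k\bar\varepsilon\le\varepsilon_{k+1}\le\varepsilon_k$. The symmetric matrix $\Phi_z=(1+\theta\varepsilon^2)R-V$ is nonsingular because $\|V\|<1$. Since $\beta_k\le\gamma r_k$,
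$$r(w^k+\tau\Delta w^k)\le[1-(1-\gamma\bar\varepsilon)\tau]r_k+\sqrt\omega\,\|\Phi(w^k+\tau\Delta w^k)-(1-\tau)\Phi(w^k)\|. \tag{5.2}$$
The last term is $o(\tau)$, so Step 3 terminates.

An *admissible start* is $z^0=x^0-s^0$, where $(x^0,s^0)$ is the orthogonal projection onto $\mathcal F$ of a pair $(\tilde x,\tilde s)$. We require that the blocks of $\tilde x$ and $\tilde s$ be bounded by a fixed constant, and that $(\tilde x,\tilde s,\hat x,c)$ be independent of $A$. An example is $(\tilde x,\tilde s)=(e,c)$.

**Theorem 5.2** *Run Algorithm 5.1 on (2.3) with $\omega=1/N$ from an admissible start. Either let $\theta>0$, or let $\theta=0$, fix $\Gamma$, and consider only the runs with $\sup_k\|z^k\|_N\le\Gamma$.*

(a) *For each $\mathtt{tol}>0$ there is a constant $K$, independent of $N$, such that w.h.p. the run satisfies $r_K\le\mathtt{tol}$.*

(b) *Suppose that the model is balanced and $t\le1/5$. There are constants $K,C$ and $\alpha>1$, independent of $N$, such that w.h.p. the run satisfies*
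$$\tau_k=1,\qquad r_k\le\tfrac12,\qquad r_{k+1}\le r_k^{\alpha},\qquad\|z^k-z^*\|_N\le Cr_k\qquad\text{for all }k\ge K.$$
*In particular, $r_k\le\mathtt{tol}$ after $O(\log\log(1/\mathtt{tol}))$ iterations, simultaneously for all $\mathtt{tol}\in(0,1/4)$.*

For $\theta=0$, the meaning is that the probability of staying in the ball and violating the conclusion tends to zero.

The line search can stall when a Newton direction is concentrated on a few blocks. We exclude this by a compactness argument. Realize the instances and starts for all $p$ independently on one probability space, and regard a vector as a sequence indexed by $p$. Let $v^{>\Lambda}$ keep only the blocks of $v$ with norm larger than $\Lambda$. Call $v$ *spread* if
$$\lim_{\Lambda\to\infty}\limsup_{p\to\infty}\|v^{>\Lambda}\|_N=0 .$$

For each $j$, fix a countable family of Lipschitz maps $(\mathcal R^n)^j\to\mathcal R^n$. It should contain the rational linear maps and a uniformly dense subset of the compactly supported continuous maps. A *circuit* is a finite list of operations, independent of $p$, which starts from $\hat x,c,\tilde x,\tilde s$. Each operation either multiplies an earlier vector by $R$, or applies a member of the family blockwise to earlier vectors.

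**Lemma 5.3** *Almost surely, the output of every circuit is spread.*

**Proof.** There are countably many circuits, so fix one, with output $v$, and condition on the inputs. By induction on its length, $\|v\|\le C\sqrt N$, and $v$ is $C$-Lipschitz in the inputs and $C\sqrt N$-Lipschitz in $R$.

The law of $R$ is invariant under permutations of the blocks. So exchanging blocks $i$ and $j$ of the inputs exchanges the same blocks of $\mathbb Ev$. This exchange moves the inputs by at most $C$, and hence $\|\mathbb Ev_i-\mathbb Ev_j\|\le C$. Together with $\|\mathbb Ev\|\le C\sqrt N$, this gives $\|\mathbb Ev_i\|\le C$ for all $i$.

Write $R=OR_0O^T$ with $O$ uniform in $SO(N)$. By (F2), $\mathbb E\|v_i\|^4\le C$. The function $(\sum_i\|v_i\|^4)^{1/4}$ is also $C\sqrt N$-Lipschitz in $O$, so it exceeds $CN^{1/4}$ with probability at most $2e^{-c_0\sqrt N}$. By the Borel–Cantelli lemma, $\frac1p\sum_i\|v_i\|^4$ is almost surely bounded. Hence $v$ is spread. $\square$

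Let $k(\rho)$ be the first index with $r_k\le\rho$. For a run excluded in Theorem 5.2, set $k(\rho)=0$.

**Lemma 5.4** *Almost surely, for every $\rho\in(0,1)$, we have $\limsup_pk(\rho)<\infty$, and $z^{k(\rho)}$ is spread.*

**Proof.** Fix an outcome for which Lemma 5.3 holds and (F1) holds for all large $p$. It suffices to show that every subsequence has a further subsequence on which both claims hold. The start $z^0$ is a circuit output, so excluded runs may be ignored. Pass to a subsequence on which $\varepsilon_k$, $r_k$ and $\tau_k$ converge for each $k$, and on which $k(\rho)$ is either a finite constant or tends to infinity.

*Step 1: uniform bounds.* For $k\le k(\rho)$ we have $\varepsilon_k\ge\varepsilon_{\min}:=\gamma\bar\varepsilon\rho^{1+t}$. Since $r_0\le C$, (5.1) gives $\sum_{k<k(\rho)}\tau_k\le C$. If $\theta>0$, then $\|\Phi(w)\|_N\ge\theta\varepsilon^2\|z\|_N-C$ and $\|\Phi_z^{-1}\|\le1/(\theta\varepsilon^2)$. If $\theta=0$, Proposition 2.2(b) applies. In both cases, for $k\le k(\rho)$,
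$$\|z^k\|_N+\|\Phi_z(w^k)^{-1}\|+\|\Delta z^k\|_N\le C. \tag{5.3}$$

*Step 2: the iterates are spread.* Bounded sequences form a complete space under the seminorm $\limsup_p\|\cdot\|_N$. Let $\mathcal A$ be the closure of the set of circuit outputs. It is a linear space, it is invariant under $R$, and its elements are spread.

The space $\mathcal A$ is also closed under continuous blockwise maps of at most linear growth, which may depend continuously on convergent scalar parameters. Indeed, because the arguments are spread, cutting the map off outside a large ball changes the result arbitrarily little. The truncated map is uniformly close to a Lipschitz member of our family.

Suppose $z\in\mathcal A$ and $\varepsilon$ converges to a positive limit. Then $\Phi(w)$ and $\Phi_\varepsilon(w)$ lie in $\mathcal A$, and $\Phi_z(w)$ preserves $\mathcal A$. The matrix $\Phi_z(w)$ is symmetric, with spectrum in a fixed compact subset of $\mathcal R\setminus\{0\}$. Its inverse is therefore a uniform limit of polynomials in it, and also preserves $\mathcal A$. By induction, $z^k\in\mathcal A$ for each fixed $k\le\lim_pk(\rho)$. This finishes the proof when $k(\rho)$ is constant.

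*Step 3: $k(\rho)$ cannot tend to infinity.* Suppose it does. The limits $\bar\tau_k=\lim_p\tau_k$ are summable. By (5.3), $z^k$ converges in $\mathcal A$ to some $z^\infty$ as $k\to\infty$. By monotonicity, $\lim_p\varepsilon_k$ and $\lim_p\Delta\varepsilon_k$ converge to numbers $\varepsilon_\infty\ge\varepsilon_{\min}$ and $\Delta\varepsilon_\infty$. Put $w^\infty=(z^\infty,\varepsilon_\infty)$, and define $\Delta w^\infty=(\Delta z^\infty,\Delta\varepsilon_\infty)$ by
$$\Phi'(w^\infty)\Delta w^\infty=-\Phi(w^\infty).$$
By Step 2, $\Delta z^\infty$ is spread.

Consider points with $\|z\|_N\le C$ and $\varepsilon_{\min}\le\varepsilon\le\bar\varepsilon$. For $\Lambda\ge1$, Proposition 2.1 gives
$$\|(\Phi'(w)-\Phi'(\hat w))\Delta w^\infty\|_N\le C\Lambda(\|z-\hat z\|_N+|\varepsilon-\hat\varepsilon|)+C\|(\Delta z^\infty)^{>\Lambda}\|_N. \tag{5.4}$$
Now
$$\Phi'(w^k)(\Delta w^k-\Delta w^\infty)=\Phi(w^\infty)-\Phi(w^k)+(\Phi'(w^\infty)-\Phi'(w^k))\Delta w^\infty .$$
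So (5.3) and (5.4) show that $\Delta z^k\to\Delta z^\infty$.

Let $\tau=\tau_k/\delta$. For large $k$ and then large $p$, this is a rejected trial step. The last term in (5.2) equals
$$\tau\,\Big\|\int_0^1[\Phi'(w^k+u\tau\Delta w^k)-\Phi'(w^k)]\Delta w^k\,du\Big\|_N .$$
Replace the final factor $\Delta w^k$ by $\Delta w^\infty$ and use (5.4) and $\bar\tau_k\to0$. The $\limsup_p$ of the norm of the integral then tends to zero as $k\to\infty$. Since $r_k>\rho$ and $\sigma<1$, (5.2) shows that $\tau$ satisfies (5.1) for large $k$ and then large $p$. This is a contradiction. $\square$

**Proof of Theorem 5.2.** (a) We may assume $\mathtt{tol}<1$. By Lemma 5.4 and Kolmogorov's zero–one law, $\limsup_pk(\mathtt{tol})$ equals a finite constant $K$ almost surely. Hence $k(\mathtt{tol})\le K$ w.h.p.

(b) Consider a regular instance. Let $h^k=z^k-z^*$, and write the full Newton point of iteration $k$ as $(z^*+h^{k+},\varepsilon_k^+)$. Fix small constants $\vartheta$ and then $r_*$. Call the iterate $k$ *settled* if
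$$r_k\le r_*\quad\text{and}\quad|h^k|_{r_k}\le\vartheta\varepsilon_k .$$
Whenever $r_k\le r_*$, we have $\varepsilon_k^+=\gamma\bar\varepsilon r_k^{1+t}$. Since $t<2/9$, (4.2) gives, for small $r_*$,
$$|h^{k+}|_{r_k}\le Cr_k^{11/9}\le\vartheta\varepsilon_k^+. \tag{5.5}$$
Also $r(w)\le C(\|z-z^*\|_N+\varepsilon)$, so (4.2) gives
$$r(w^k+\Delta w^k)\le C(|h^k|_{r_k}+r_k^{1+t}). \tag{5.6}$$

*A settled run stays settled.* If $k$ is settled, the right side of (5.6) is at most $C(\vartheta+r_*^t)r_k\le\sqrt{1-2\sigma}\,r_k$. So $\tau_k=1$, and $k+1$ is settled by (5.5). Moreover
$$|h^{k+1}|_{r_{k+1}}\le C\varepsilon_{k+1}^{11/(9+9t)}\le Cr_{k+1}^{11/(9+9t)}.$$
Fix $\alpha$ with $1<\alpha<\min\{1+t,\ 11/(9+9t)\}$. For small $r_*$, (5.6) at $k+1$ gives $r_{k+2}\le r_{k+1}^\alpha$. With (4.1), all assertions of (b) hold from one step after the first settled iterate.

*A run settles in bounded time.* Let $k_0=k(r_*)$, so that $\varepsilon_{k_0}\ge\gamma\bar\varepsilon r_*^{1+t}$. For every vector $v$ and $\Lambda>0$,
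$$|v|_\rho\le\Lambda\rho^{1/4}+\|v^{>\Lambda}\|_N.$$
By Lemmas 5.4 and 4.1(a), there is almost surely a $\rho\le r_*$, independent of $p$, such that $|h^{k_0}|_\rho\le\vartheta\varepsilon_{k_0}$ for all large $p$ with a regular instance and a run that is not excluded.

Let $k_1=k(\rho)$. The pair $(h^{k_1},\varepsilon_{k_1})$ is a convex combination of $(h^{k_0},\varepsilon_{k_0})$ and the pairs $(h^{k+},\varepsilon_k^+)$ with $k_0\le k<k_1$. By the choice of $\rho$ and by (5.5), all of these lie in the convex cone $\{(h,\varepsilon)\mid|h|_{r_{k_1}}\le\vartheta\varepsilon\}$. Hence $k_1$ is settled.

Let $k_*$ be the first settled index, with $k_*=0$ for irregular instances and excluded runs. By Lemma 5.4, $\limsup_pk_*$ is almost surely finite. By the zero–one law it is a constant. Instances are regular w.h.p. by Theorem 3.5, and this completes the proof. $\square$

Under the hypotheses of part (b), the Euclidean stopping test $(\varepsilon^2+\|\Phi\|^2)^{1/2}\le\mathtt{restol}$ of [4] is met after $O(\log\log(N/\mathtt{restol}))$ iterations. To see this, take $\mathtt{tol}=\mathtt{restol}/\sqrt N$.

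## 6 A lower bound for the Euclidean merit function

With $\omega=1$, the smoothing parameter cannot fall below $\gamma\bar\varepsilon$ until $\|\Phi\|<1$. From then on, the line search confines the iterates to a thin tube around the central path.

**Theorem 6.1** *Run Algorithm 5.1 on (2.3) with $\omega=1$, $\theta=0$ and any $t\in(0,1]$. There are constants $\rho,c_0>0$ such that w.h.p., for every $z^0\in\mathcal R^N$, we have $r_k>\rho$ for all $k<c_0\sqrt N$.*

**Proof.** Work on the event in (F1). Let $\rho<1$. Let $k_0$ and $k_1$ be the first indices with $r_k<1$ and $r_k\le\rho$, respectively. We may assume $k_1<\infty$. Then $\varepsilon_{k_0}\ge\gamma\bar\varepsilon$, $\varepsilon_{k_1}\le\rho$, and $\|\Phi(w^k)\|\le1$ for $k\ge k_0$. Put $u^k=z^k/\varepsilon_k$.

For small $\rho$, Proposition 2.2(a) gives $\sum_i\|z_i^{k_1}\|\ge c_0N$ and $\|z^{k_1}\|_N\le C$. So there is $c_2>0$, independent of $\rho$, such that at least $c_2p$ blocks have $\|z_i^{k_1}\|\ge c_2$. Also $\|u^{k_0}\|_N\le C$. So there is $\Lambda$, independent of $\rho$, such that all but $c_2p/2$ blocks have $\|u_i^{k_0}\|\le\Lambda$. Fix $\rho\le c_2/(2\Lambda)$. Then at least $c_2p/2$ blocks satisfy
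$$\|u_i^{k_0}\|\le\Lambda,\qquad\|u_i^{k_1}\|\ge2\Lambda. \tag{6.1}$$

Let $\varphi(u)=e^Tf(u,1)$. Its gradient is the SOC function of $\lambda\mapsto\lambda/\sqrt{\lambda^2+4}$. The eigenvalues of its Hessian are derivatives and divided differences of this scalar function [6]. They lie in $(0,\frac12]$, and on each block they are bounded below on the ball of radius $2\Lambda$. By (6.1),
$$\|\nabla\varphi(u^{k_1})-\nabla\varphi(u^{k_0})\|^2\ge c_0N. \tag{6.2}$$

Put $\phi_k=e^T\Phi(w^k)$, so that $|\phi_k|\le\sqrt p$ for $k\ge k_0$. We have $e^Tf(z,\varepsilon)=\varepsilon\varphi(z/\varepsilon)$, and the rest of $\Phi$ is affine. The Newton equation therefore gives
$$\begin{aligned}(1-\tau_k)\phi_k-\phi_{k+1}&=\varepsilon_{k+1}\big[\varphi(u^{k+1})-\varphi(u^k)-\nabla\varphi(u^k)^T(u^{k+1}-u^k)\big]\\&\ge\varepsilon_{k+1}\|\nabla\varphi(u^{k+1})-\nabla\varphi(u^k)\|^2.\end{aligned}$$
The inequality holds because $\varphi$ is convex with a $\frac12$-Lipschitz gradient.

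For $k_0\le k<k_1$ we have $\varepsilon_{k+1}\ge\gamma\bar\varepsilon\rho^2$, and (5.1) shows that these $\tau_k$ sum to at most $C$. Summing over $k$ and using the Cauchy–Schwarz inequality,
$$\|\nabla\varphi(u^{k_1})-\nabla\varphi(u^{k_0})\|^2\le C(k_1-k_0)\sqrt N .$$
Comparison with (6.2) gives $k_1\ge c_0\sqrt N$. $\square$

Theorem 6.1 does not conflict with the tables of [4]. The code used there includes further devices from [8] and shrinks $\gamma$ according to the initial residual, and our theorems are not statements about that code.

Three points remain open. The constant $K$ in Theorem 5.2 comes from compactness and is not explicit. We obtain no rate for an unbalanced model whose cost is left unscaled. For $\theta=0$, we have not shown that the iterates stay bounded.
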